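# How Many Events per Patient Can a Win Ratio Use? Sharp Efficacy Limits with Equivalence Margins and Independent Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical trials often rank several time-to-event endpoints and compare patients through win statistics, in the hope of gaining power from every endpoint. An equivalence margin passes near ties to the next endpoint and so lets more of the hierarchy contribute. In this paper, we ask how much information a hierarchy can collect in this way. We consider $L$ independent, continuously distributed endpoints and local alternatives with a common hazard ratio. Information is measured by the Pitman efficacy, which is the effective number of events per patient.

If the cumulative hazard over a window of one margin's length is at most $\theta$, we show that the efficacy is at most $(1+\theta)^2(e^\theta-1/4)$ for every $L$, and that this constant is best possible. It equals $3/4$ for zero margins and $1.17$ for exponential endpoints with margins of 20% of their medians. With unrestricted margins and baseline distributions, the largest efficacy is asymptotic to $\sqrt L(\log L)^2/(4\sqrt3)$, although the data can contain $L$ events per patient. Revisiting endpoints with several thresholds improves either limit by at most a constant factor. The same arguments give sharp bounds on the probability that three patients beat one another in a cycle.

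## 1 Introduction

A patient in a clinical trial may experience several events of unequal importance. Win statistics respect this inequality by comparing a treated patient and a control patient on one endpoint after another, until one of them wins [1, 2]. If $\pi_t$ and $\pi_c$ are the win probabilities of the two groups, the usual summaries are

- the win ratio, $WR=\pi_t/\pi_c$;
- the net benefit, $NB=\pi_t-\pi_c$;
- the win odds, $WO=(1+NB)/(1-NB)$.

Cui et al. [3] defined these statistics for event times truncated at a horizon $\tau$, with differences no larger than an equivalence margin counted as ties. They developed inference by inverse-probability-of-censoring weighting (IPCW). In their simulations, the test was more powerful than the log-rank test of the first event, which they attributed to its use of all endpoints. For the longer horizon, its power hardly changed with the margin. They also suggested 20% of the median as a margin for overall survival.

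These findings raise three questions. First, how much information can a given margin release from the lower endpoints? Formulas are available for evaluating a specified design. Mao et al. [4] expressed the sample size through a slope and a rank variance, which are the two quantities studied here. Yu and Ganju [5] approximated the variance from the probability of a tie. Barnhart et al. [6] treated independent components, and Zhang et al. [7] allowed a working dependence model. Li [8] proposed choosing the tuning parameter of a relaxed hierarchy by its local efficacy. To our knowledge, no sharp bound over all designs with a given margin size has been obtained.

Second, can well-chosen margins make the information grow in proportion to the number of endpoints, as it does for O'Brien's rank-sum test [9]? The question extends to the rules of Mou et al. [10], which pass through the hierarchy repeatedly with decreasing thresholds and can gain power in simulations.

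Lastly, what does such a gain cost in coherence? Lexicographic comparisons with margins can be intransitive [11]. Oakes [12] studied the intransitivity of the win ratio caused by unequal follow-up, but margins produce cycles even when follow-up is complete.

In this paper, we answer these questions for independent endpoints with a common local hazard ratio. This is a natural benchmark, because every observed event then adds one unit of information. The main step is a sharp lower bound on the null variance of the hierarchical comparison.

The rest of the paper is organized as follows. Section 2 defines the efficacy and gives its exact ceiling for margins of a given size. Section 3 treats unrestricted margins and multiple thresholds. Sections 4 and 5 contain numerical results and a design example, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Efficacy of Win Statistics

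Let $T=(T_1,\dots,T_L)$ be the event times of a control patient, in order of priority. **Throughout, the $T_l$ are independent and have continuous distributions.** Write $S_l$ for their survival functions and $U_l=-\log S_l(T_l)$, so that the $U_l$ are unit exponential variables. In the treatment group the times are also independent, with every hazard multiplied by $e^{-\beta}$.

Fix a horizon $\tau\in(0,\infty]$ and margins $\zeta_l\ge0$. For two patients $x$ and $y$, find the first $l$ with
$$|x_l\wedge\tau-y_l\wedge\tau|>\zeta_l .$$
Set $h(x,y)=1$ if this difference favors $x$, and $h(x,y)=-1$ if it favors $y$. Set $h(x,y)=0$ if there is no such $l$. A *design* consists of the control distributions, the horizon and the margins.

Let $T'$ be an independent copy of $T$. We assume that the tie probability $p=P\{h(T,T')=0\}$ is less than one. Define
$$
g(x)=E\,h(x,T'),\qquad \sigma^2=E\,g(T)^2,\qquad 
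\mu=E\Big\{g(T)\sum_{l=1}^L(U_l-1)\Big\},\qquad \mathcal E=\frac{\mu^2}{\sigma^2}.
$$
Since $\sum_l(U_l-1)$ is the score for $\beta$ at zero, $\mu$ is the derivative of $NB$ there. We call $\mathcal E$ the *efficacy*.

Suppose that $N$ patients are followed to $\tau$, that a fraction $\rho$ of them is treated, and that $\beta=c/\sqrt N$. The projection theorem for U-statistics and Le Cam's third lemma [13, Chapters 6, 7 and 12] show that the $z$-statistic for each of the three win statistics converges to a normal variable with mean $c\sqrt{\rho(1-\rho)\mathcal E}$ and variance one. The resulting sample size formula, at two-sided level $\alpha$, is
$$
N\approx\frac{(z_{1-\alpha/2}+z_{\rm power})^2}{\rho(1-\rho)\,\beta^2\,\mathcal E};\tag{1}
$$
see [4]. Schoenfeld's formula for the log-rank test [14] is (1) with the event probability in place of $\mathcal E$. Thus $\mathcal E$ is the effective number of events per patient. For comparison, the sum of the $L$ log-rank statistics has efficacy $\sum_lP(T_l\le\tau)$.

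**Remark 1.** The upper bounds on $\mathcal E$ below also hold under independent censoring for any asymptotically linear estimator whose influence functions have conditional means $\pm g$ given the event times. Such an estimator has slope $\mu$ and, by Jensen's inequality, variance at least $\sigma^2$ in each group. The IPCW expansion in [3, Section S2] has this form: it consists of a conditionally unbiased kernel and integrals against censoring martingales.

**Remark 2.** The function $h(x,y)$ is nondecreasing in each $x_l$. If treatment multiplies the $l$th hazard at time $u$ by $e^{-\beta c_l(u)}$, with $|c_l(u)|\le1$, each treated time lies stochastically between those for the common effects $-\beta$ and $\beta$. The slope is then at most $\mu$ in absolute value. The upper bounds therefore cover unequal and time-varying effects, with $\beta$ bounding the absolute log hazard ratios.

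### 2.1 Efficacy with a zero equivalence margin

With zero margins, $h$ ranks the patients on a single scale, and the classical efficiency calculation for the Wilcoxon test applies. We record it as a reference point.

**Proposition 1.** *Let all margins be zero, and let $x=\prod_lS_l(\tau)$. Then $p=x^2$ and*
$$
\mathcal E=\frac34\cdot\frac{(1-p)^2}{1-p^{3/2}}\le\min\Big\{\frac34,\;1-x\Big\}.
$$

Here $1-x$ is the efficacy of the log-rank test for the first event. In this model, a hierarchy can improve on that test only through its margins.

### 2.2 Efficacy with positive equivalence margins

The relevant size of a margin is the hazard that accumulates within it. We say that the *window hazard is at most $\theta$* if
$$
S_l(u+\zeta_l)\ge e^{-\theta}S_l(u)\qquad\text{for all }l\text{ and }0\le u<\tau-\zeta_l.\tag{2}
$$
If the $l$th hazard is at most $\lambda_l$, one may take $\theta=\max_l\lambda_l\zeta_l$. If each endpoint occurs before $\tau$ with probability at most $1-e^{-\theta}$, then (2) holds for every choice of margins. Put
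$$
K(\theta)=(1+\theta)^2\Big(e^\theta-\frac14\Big),\qquad \nu=2-\frac{e^{-\theta}}2 .
$$

**Theorem 1.** *For any number of independent endpoints satisfying (2),*
$$
\sigma^2\ge\frac{1-p^\nu}{4e^\theta-1},\qquad 0<\mu\le\frac{(1+\theta)(1-p)}2,\tag{3}
$$
*and hence*
$$
\mathcal E\le K(\theta)\,\frac{(1-p)^2}{1-p^\nu}\le K(\theta)(1-p).\tag{4}
$$
*For every $\theta>0$ and $p\in(0,1)$, there are designs with identically distributed exponential endpoints and a common margin that attain both bounds in (3) in the limit $L\to\infty$. In particular, the supremum of $\mathcal E$ over all designs satisfying (2) is exactly $K(\theta)$.*

For small margins, $K(\theta)=\frac34+\frac52\theta+O(\theta^2)$. The extremal designs have many endpoints and a horizon only slightly longer than the margin. Section 4 shows how close more ordinary designs come.

Let $\gamma$ be the probability that three independent control patients form a cycle, in which each beats one of the others and loses to the other. When $p=0$, the circular-triad identity of Kendall and Babington Smith [15] reads
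$$
\sigma^2=(1-4\gamma)/3.\tag{5}
$$
Comparisons decided by independent coin tosses would have $\gamma=1/4$.

**Corollary 1.** *For each $\theta\ge0$, the supremum of $\gamma$ over all designs with independent endpoints satisfying (2) is $(e^\theta-1)/(4e^\theta-1)$.*

## 3 Efficacy with Many Endpoints and Multiple Thresholds

Theorem 1 shows that a large efficacy requires wide margins. We now remove (2). Let $\mathcal E^*(L)$ and $\gamma^*(L)$ be the suprema of $\mathcal E$ and $\gamma$ over all designs with $L$ independent endpoints.

**Theorem 2.** *As $L\to\infty$,*
$$
\mathcal E^*(L)=\{1+o(1)\}\frac{\sqrt L\,(\log L)^2}{4\sqrt3},\qquad
\gamma^*(L)=\frac14-\frac{3\sqrt3+o(1)}{16\sqrt L}.
$$
*Moreover, for every $L$, every design with $p=0$ satisfies*
$$
(1-4\gamma)\,\mathcal E\le\tfrac34(1+\log L)^2.\tag{6}
$$

Margins can therefore make the efficacy unbounded, but they cannot make it proportional to $L$. By (6), tie-free designs whose efficacy grows faster than $(\log L)^2$ must have $\gamma\to1/4$, the coin-tossing value.

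The square root has a simple source. To use $L$ endpoints, each should decide about $1/L$ of the pairs. A margin does this best by letting roughly the top $L^{-1/2}$ of the patients beat the bottom $L^{-1/2}$. Each endpoint then contributes a variance of order $L^{-3/2}$.

A *multiple-threshold rule* [10] is a finite list of stages. Each stage names an endpoint and a margin, and endpoints may be repeated. The first stage at which the truncated times differ by more than its margin determines $h$. We define $p$ and $\mathcal E$ as before.

**Theorem 3.** *Every multiple-threshold rule on $L$ independent endpoints satisfies*
$$
\mathcal E\le\tfrac9{16}\sqrt L\,(2+\log L)^2,
$$
*whatever the number of stages. If (2) holds for the margin of every stage, then also*
$$
\mathcal E\le2K(\theta)\,\frac{(1-p)^2}{1-p^\nu}.
$$

By Theorems 1 and 2, both bounds are sharp up to absolute constant factors.

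**Remark 3.** The first bound improves on the trivial bound $\mathcal E\le L$ only when $L$ is in the thousands. It describes the growth rate. For hierarchies of practical length, the useful limits are those involving $\theta$.

## 4 Numerical Studies

We consider $L$ independent exponential endpoints, with every event observed and with $\zeta_l=\theta/\lambda_l$. Put $s=e^{-\theta}$ and $r=s(5-s-s^2)/3$. Section S5 shows that
$$
\mathcal E=\frac{(1+\theta)^2(5-s-s^2)}{4(1+s-s^2)}\cdot\frac{\{1-(1-s)^L\}^2}{1-(1-r)^L}.\tag{7}
$$
Table 1 evaluates this formula; no simulation is involved.

**Table 1.** Efficacy for exponential endpoints, with the ceilings from Theorem 1 and Corollary 1.

| Margin / median | $\theta$ | $L=1$ | $L=2$ | $L=3$ | $L=5$ | $L\to\infty$ | $K(\theta)$ | Supremum of $\gamma$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 0 | 0.75 | 0.75 | 0.75 | 0.75 | 0.75 | 0.75 | 0 |
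| 0.2 | 0.139 | 0.76 | 0.95 | 0.98 | 0.98 | 0.98 | 1.17 | 0.041 |
| 1 | 0.693 | 0.86 | 1.50 | 1.91 | 2.29 | 2.44 | 5.02 | 0.143 |
| 2 | 1.386 | 0.90 | 1.71 | 2.43 | 3.57 | 5.62 | 21.35 | 0.200 |

The data contain $L$ events per patient. With margins of 20% of the median, the test uses about one of them, and endpoints after the third add almost nothing. Much wider margins recover a large share of the information in a short hierarchy.

## 5 Example

Consider a hypothetical trial with equal allocation, a two-sided level of 5%, a power of 90%, and a hazard ratio of 0.8 on each endpoint. The local approximation (1) gives $N\approx844/\mathcal E$.

With three independent exponential endpoints and every event observed, the win ratio needs about 1125 patients with zero margins. It needs about 863 with margins of 20% of the medians, and about 441 with margins equal to the medians. The rank-sum test needs about 375, and the summed log-rank test about 281.

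Suppose that the investigators keep the 20% margins. By Theorem 1, no change of horizon and no further independent exponential endpoints with the same hazard ratio and relative margin can bring (1) below about 724 patients.

## 6 Discussion

In this paper, we have found the limits on the information that a hierarchy of independent endpoints can collect through equivalence margins. For margins of bounded window hazard, the limit does not depend on the number of endpoints. For arbitrary margins, it grows like $\sqrt L(\log L)^2$.

The limits arise because a single endpoint decides each pair. They do not apply to scores that average several endpoints within a pair. The rank-sum test has efficacy $3L/4$ when all events are observed, and the continuous-weighted scores of Li [8] include it as the case of suitable constant weights.

Our bounds are absolute. They do not limit the ratio between the efficacies of two rules, which can be large when treatment acts only on a lower endpoint. They also concern local power, and a margin should still be chosen for its clinical meaning.

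Lastly, independence is used in an essential way. The results do not cover dependent endpoints such as overall and progression-free survival, or the correlated simulation settings of [3]. Finding the ceiling under positive dependence remains open, as does finding the best constants in Theorem 3.

## Supplementary Material

### S1 Inequalities for one endpoint

We drop the index $l$. Put $F=1-S$ and $a=(\tau-\zeta)_+$, with $S(y)=1$ for $y\le0$. A time $x$ beats a time $y$, written $x\succ y$, exactly when $y<a$ and $x>y+\zeta$. This relation is preserved when $x$ increases or $y$ decreases. Define
$$
w(x)=P(x\succ T'),\qquad b(x)=P(T'\succ x),\qquad \phi=w-b,\qquad q=1-w-b .
$$
With expectations taken at $x=T$, put
$$
\varepsilon=2Ew=2Eb,\qquad v=E\phi^2,\qquad m=E\{\phi\,(U-1)\}.
$$
Thus $\varepsilon$ is the probability that the endpoint decides a pair, $E\phi=0$, and $Eq=1-\varepsilon$.

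Order three independent copies as $T_{(1)}<T_{(2)}<T_{(3)}$. Let $A$, $B$ and $C$ be the indicators of $T_{(2)}\succ T_{(1)}$, $T_{(3)}\succ T_{(2)}$ and $T_{(3)}\succ T_{(1)}$. Then $C\ge A\vee B$. Exchangeability gives $Eb^2=EA/3$, $Ew^2=EB/3$ and $E(wb)=E(AB)/6$. Hence
$$
v=\tfrac13E(A\vee B)\ge\max(Ew^2,Eb^2).\tag{S1}
$$
Also, $1-Eq^2$ is the probability that a specified member of the triple belongs to a decided pair. Therefore
$$
1-Eq^2=3v+\tfrac23P(C=1,\ A=B=0).\tag{S2}
$$

**Lemma 1.** *The following hold.*

*(a) We have*
$$
m=\int_0^aS(y+\zeta)\Big\{1+\log\frac{S(y)}{S(y+\zeta)}\Big\}\,dF(y)\ge\frac\varepsilon2,
$$
*where the integrand is zero if $S(y+\zeta)=0$. Moreover, $m\le E(wU)$, and $m\le(z\varepsilon+e^{-z})/2$ for every $z\ge0$.*

*(b) We have $v\ge\frac13\varepsilon^{3/2}$ and $v\ge\frac23\varepsilon^{3/2}(1-3\sqrt\varepsilon)$.*

*(c) Suppose that (2) holds, and put $s=e^{-\theta}$ and $\kappa=s/(4-s)$. Then*
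$$
m\le\frac{(1+\theta)\varepsilon}2,\qquad v\ge\kappa(1-Eq^2),\qquad v\ge\kappa\{1-(1-\varepsilon)^\nu\}.
$$

*Proof of (a).* Interchanging the two patients in the loss term gives
$$
m=E\{(U-U')I(T\succ T')\}.
$$
Given $T'=y$ and $T>y+\zeta$, the mean of $U$ is $1-\log S(y+\zeta)$. This gives the integral, and $\varepsilon/2=\int_0^aS(y+\zeta)\,dF(y)$. Dropping $U'$ gives $m\le E(wU)$. Finally, $U-U'\le z+(U-U'-z)_+$, and $E(U-U'-z)_+=e^{-z}/2$.

*Proof of (b).* Write $T'=F^{-1}(x)$ and $T=F^{-1}(1-y)$, with $(x,y)$ uniform on the unit square. The region $D$ where $T\succ T'$ has area $\varepsilon/2$. Its sections are intervals starting at zero, with lengths $b$ and $w$. Thus
$$
Eb^2+Ew^2=2\iint_D(x+y)\,dx\,dy\ge\tfrac23\varepsilon^{3/2},
$$
because the triangle $x+y\le\sqrt\varepsilon$ minimizes the integral among regions of that area. With (S1), this proves the first bound.

For the second bound, note that every time that beats $x$ also beats all times below $x$. Hence $b(x)F(x)\le\varepsilon/2$, and likewise $w(x)S(x)\le\varepsilon/2$. One of $F(x)$ and $S(x)$ is at least $1/2$, so $\min(w,b)\le\varepsilon$. It follows that $E(wb)\le\varepsilon E(w+b)=\varepsilon^2$. Now use $v=Ew^2+Eb^2-2E(wb)$.

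*Proof of (c).* The bound on $m$ follows from (a).

For the second inequality, condition on $T_{(1)}=y<a$. The other two times exceed $y+\zeta$ independently, each with probability $\pi=S(y+\zeta)/S(y)\ge s$. The event $A=1$ has probability $\pi^2$. The event $\{C=1,A=0\}$ has probability $2\pi(1-\pi)\le2\pi^2(1-s)/s$. Both events are impossible when $T_{(1)}\ge a$. By (S1) and (S2),
$$
1-Eq^2\le3v+\frac23\cdot\frac{2(1-s)}s\cdot3v=\frac v\kappa .
$$

For the third inequality, replace $a$ by $u\in[0,a]$ in the definition of $\succ$, and write $\varepsilon(u)$ and $v(u)$ for the resulting quantities. Then $d\varepsilon(u)=2S(u+\zeta)\,dF(u)$. Split (S1) into the events $A=1$ and $\{A=0,B=1\}$. Integrating over $T_{(1)}$ in the first and over $T_{(2)}$ in the second gives
$$
v(u)=\int_0^uS(y+\zeta)\big\{S(y+\zeta)+2S(y-\zeta)-2S(y)\big\}\,dF(y).\tag{S3}
$$
The expression in braces is at least $sS(y)+s\{S(y-\zeta)-S(y)\}$. Hence
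$$
dv(u)\ge\tfrac s2\,S(u-\zeta)\,d\varepsilon(u).\tag{S4}
$$

Next, condition on $T_{(1)}=y<u-\zeta$. Then $A=1$ with probability at least $s^2$. If $A=0$, then $T_{(2)}\le y+\zeta<u$, and given $T_{(2)}$ we have $B=1$ with probability at least $s$. So $A\vee B=1$ with probability at least $s+(1-s)s^2$. This is at least $3\kappa$, since
$$
(1+s-s^2)(4-s)-3=(1-s)(1+4s-s^2)\ge0 .
$$
Therefore
$$
v(u)\ge\kappa\{1-S(u-\zeta)^3\}.\tag{S5}
$$

Let $\Psi(u)=v(u)-\kappa[1-\{1-\varepsilon(u)\}^\nu]$. This function is continuous, and $\Psi(0)=0$. Wherever $\Psi(u)<0$, (S5) and $\nu\ge3/2$ give
$$
S(u-\zeta)>\{1-\varepsilon(u)\}^{\nu/3}\ge\{1-\varepsilon(u)\}^{\nu-1}.
$$
Since $\kappa\nu=s/2$, (S4) then gives
$$
d\Psi(u)\ge\tfrac s2\big[S(u-\zeta)-\{1-\varepsilon(u)\}^{\nu-1}\big]\,d\varepsilon(u)\ge0 .
$$
Thus $\Psi$ is nondecreasing on every interval on which it is negative, so it cannot become negative. Letting $u\uparrow a$ completes the proof. ∎

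### S2 Proofs of Proposition 1, Theorem 1 and Corollary 1

Restore the index $l$, and put
$$
R_l=\prod_{k<l}(1-\varepsilon_k),\qquad Q_l=\prod_{k<l}Eq_k^2\ge R_l^2 .
$$
Then $p=R_{L+1}$ and $\sum_lR_l\varepsilon_l=1-p$. By independence,
$$
g(T)=\sum_l\phi_l(T_l)\prod_{k<l}q_k(T_k).
$$
Each $\phi_l(T_l)$ is centered and independent of the other coordinates. So the terms are orthogonal, and the $l$th term is uncorrelated with $U_j$ for $j\ne l$. Consequently,
$$
\mu=\sum_lR_lm_l,\qquad \sigma^2=\sum_lQ_lv_l .\tag{S6}
$$

*Proof of Proposition 1.* With zero margins, $\varepsilon_l=1-S_l(\tau)^2$, $m_l=\varepsilon_l/2$ and $3v_l=1-Eq_l^2=1-S_l(\tau)^3$. The sums in (S6) telescope to $\mu=(1-x^2)/2$ and $\sigma^2=(1-x^3)/3$. The bound $3/4$ follows from $1-x^2\le1-x^3$. The bound $1-x$ is equivalent to $3(1+x)^2\le4(1+x+x^2)$, that is, to $(1-x)^2\ge0$. ∎

*Proof of Theorem 1.* The bounds on $\mu$ follow from Lemma 1 and (S6). Since $\kappa=1/(4e^\theta-1)$, it remains to prove $\sigma^2\ge\kappa(1-p^\nu)$. We use induction on $L$, starting from the empty hierarchy with $\sigma=0$ and $p=1$.

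Let $\tilde\sigma$ and $\tilde p$ refer to endpoints $2,\dots,L$. Then $\sigma^2=v_1+\tilde\sigma^2Eq_1^2$ and $p=(1-\varepsilon_1)\tilde p$. With $z=\tilde p^{\,\nu}\in[0,1]$, the induction hypothesis gives
$$
\sigma^2-\kappa(1-p^\nu)\ge v_1+\kappa(1-z)Eq_1^2-\kappa\{1-(1-\varepsilon_1)^\nu z\}.
$$
The right side is affine in $z$. It is nonnegative at $z=0$ and at $z=1$ by the two variance bounds in Lemma 1(c). This proves (3), and (4) follows because $1-p^\nu\ge1-p$.

For sharpness, take $L$ unit exponential endpoints, with $\zeta_l=\theta$ and $\tau=\theta+a$. Then $\varepsilon=s(1-e^{-2a})$ and $m=(1+\theta)\varepsilon/2$, so the upper bound on $\mu$ is an equality. For large $L$, choose $a=a_L$ so that $(1-\varepsilon)^L=p$. Then $a_L\to0$, and (S3) gives $v/\varepsilon\to s/2$.

Once $a\le\theta$, the supports of $w$ and $b$ are disjoint, so $1-Eq^2=2\varepsilon-v$. It follows that $(1-Eq^2)/\varepsilon\to\nu$ and $Q_{L+1}\to p^\nu$. Hence
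$$
\sigma^2=\frac{v}{1-Eq^2}(1-Q_{L+1})\longrightarrow\kappa(1-p^\nu).
$$
Letting $p\downarrow0$ gives the supremum $K(\theta)$. For $\theta=0$, use Proposition 1. ∎

*Proof of Corollary 1.* We have $\sigma^2=E\{h(T,T')h(T,T'')\}$. Averaged over the choice of the common patient, this product equals $1/3$ for a transitive triple and $-1$ for a cycle. This gives (5) when $p=0$.

To any design we can append a *tie-breaker*: a last, independent endpoint that has zero margin and is uniform on $(0,\tau\wedge1)$. This preserves every cycle and condition (2), makes $p=0$, and adds $Q_{L+1}/3$ to $\sigma^2$. By (3) and (5),
$$
\gamma\le\frac{1-3\kappa}4=\frac{e^\theta-1}{4e^\theta-1}.
$$
Appending a tie-breaker to the extremal designs above gives $\sigma^2\to\kappa(1-p^\nu)+p^\nu/3$, which tends to $\kappa$ as $p\downarrow0$. Thus the bound is sharp. ∎

### S3 Proof of Theorem 2

Put $c_*=\frac23(\frac34)^{3/2}=\sqrt3/4$.

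*Step 1: the slope.* For $z\ge0$, we have $E(U-z)_+^2=2e^{-z}$. Lemma 1(a), (S1) and the Cauchy–Schwarz inequality give
$$
m_l\le E(w_lU_l)\le z\varepsilon_l/2+(2e^{-z}v_l)^{1/2}.
$$
Since $\sum_lR_l^2v_l\le\sigma^2$, summation gives $\mu\le z(1-p)/2+(2Le^{-z})^{1/2}\sigma$. Taking $z=\frac12\log L$ yields
$$
\sqrt{\mathcal E}\le\frac{1-p}{\sigma}\cdot\frac{\log L}4+\sqrt2\,L^{1/4}.\tag{S7}
$$

*Step 2: the variance.* Fix $\eta\in(0,1/9)$. Let $k$ be the first index with $\varepsilon_k>\eta$, and put $k=L+1$ if there is none. If $k\le L$, Lemma 1(b) gives $\sigma^2\ge R_k^2\eta^{3/2}/3$. In both cases, therefore,
$$
1-p\le1-R_k+\sqrt3\,\eta^{-3/4}\sigma .
$$
For the endpoints before $k$, note that $R_l^2\varepsilon_l^{3/2}=\{R_l^{1/3}(R_l-R_{l+1})\}^{3/2}$ and
$$
\sum_{l<k}R_l^{1/3}(R_l-R_{l+1})\ge\int_{R_k}^1r^{1/3}\,dr\ge\tfrac34(1-R_k).
$$
The second bound in Lemma 1(b) and the power mean inequality give
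$$
\sigma^2\ge(1-3\sqrt\eta)\,c_*L^{-1/2}(1-R_k)^{3/2}.
$$
Since $(1-R_k)^{3/2}\ge(1-R_k)^2$, we obtain
$$
\frac{1-p}\sigma\le\sqrt3\,\eta^{-3/4}+\frac{L^{1/4}}{\{(1-3\sqrt\eta)c_*\}^{1/2}}.\tag{S8}
$$

Insert (S8) in (S7), let $L\to\infty$, and then let $\eta\downarrow0$. This proves the upper bound on $\mathcal E^*(L)$, with constant $1/(16c_*)=1/(4\sqrt3)$.

For the upper bound on $\gamma^*(L)$, append a tie-breaker. Then (S8), with $L+1$ endpoints and $p=0$, gives $\sigma^2\ge\{c_*-o(1)\}L^{-1/2}$ uniformly over designs. Now apply (5).

*Step 3: a matching design.* Let all endpoints be uniform on $(0,1)$, and let $\tau=1$. For a margin $1-c$ with $c\le1/2$, we have $b(x)=(c-x)_+$ and $w(x)=(x-1+c)_+$. Hence $\varepsilon=c^2$, $v=\frac23\varepsilon^{3/2}$, and
$$
Eq^2=1-2\varepsilon+v\le(1-\varepsilon)^2(1+2\varepsilon^{3/2}).
$$
In Lemma 1(a), $S(y)/S(y+\zeta)\ge1/(2c)$, so $m\ge\frac14\varepsilon\log(1/\varepsilon)$.

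Index the endpoints by $n=L+3-l$, which runs from $L+2$ down to $3$, and choose $\varepsilon_l=3/(4n)$. Comparing sums with integrals gives, for $1\le l\le L+1$,
$$
R_l\le\Big(\frac{n+1}{L+3}\Big)^{3/4},\qquad Q_l\le e^{3/\sqrt n}R_l^2 .
$$
By (S6),
$$
\sigma^2\le\frac{c_*}{(L+3)^{3/2}}\sum_{n=3}^{L+2}e^{3/\sqrt n}\Big(1+\frac1n\Big)^{3/2}=\frac{c_*+o(1)}{\sqrt L}.
$$
Let $M=\lceil L/\log L\rceil$. The endpoints with $n>M$ decide a pair with probability at least $1-\{(M+1)/(L+3)\}^{3/4}$, which tends to one. Each of them has $m_l\ge\frac14\varepsilon_l\log M$. Thus $\mu\ge\{\frac14-o(1)\}\log L$, which proves the lower bound on $\mathcal E^*(L)$.

Appending a tie-breaker adds $Q_{L+1}/3=O(L^{-3/2})$ to $\sigma^2$. By (5), this gives the lower bound on $\gamma^*(L+1)$.

*Step 4: inequality (6).* Lemma 1(a) with $z=\log L$ and (S6) give $\mu\le(1+\log L)/2$. Combine this with (5). ∎

### S4 Proof of Theorem 3

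Consider the pair $(T,T')$. Let $J_l$ be the first stage whose test on endpoint $l$ would separate the pair, with $J_l=\infty$ if there is none. Let $\chi_l$ be the sign of that comparison, with $\chi_l=0$ if $J_l=\infty$. The pairs $(J_l,\chi_l)$ are independent over $l$, and $\chi_l$ is symmetric given $J_l$.

Define $\omega_l(j)=\prod_{k\ne l}P(J_k>j)$ for finite $j$, and $\omega_l(\infty)=0$. Put $\Omega_l=\omega_l(J_l)$. Symmetry removes the contributions of the other endpoints, so
$$
E\{h(T,T')\mid T_l,T_l'\}=\chi_l\Omega_l .
$$

Because $\omega_l$ is nonincreasing, the event $\{\Omega_l>r\}$ is either empty or the event that endpoint $l$ separates the pair at one of its margins. Let a subscript $(l,r)$ denote the quantities of Section S1 for that single margin, with $w=b=0$ in the empty case. Then
$$
\psi_l:=E\{g(T)\mid T_l\}=\int_0^1\phi_{l,r}\,dr,\qquad
\mu=\sum_l\int_0^1m_{l,r}\,dr,\qquad \sigma^2\ge\sum_lE\psi_l^2 .
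$$
The last inequality is Bessel's inequality for the independent, centered variables $\psi_l$.

Endpoint $l$ decides the pair with probability $E\Omega_l$. Therefore
$$
\sum_l\int_0^1\varepsilon_{l,r}\,dr=1-p.\tag{S9}
$$
Let $\bar R_j$ be the probability that the pair is undecided before stage $j$. If that stage uses endpoint $l$, then $\omega_l(j)\ge\bar R_j$ and $P(J_l=j)\,\omega_l(j)=\bar R_j-\bar R_{j+1}$. Hence
$$
\sum_l\int_0^1\varepsilon_{l,r}\,2r\,dr=\sum_lE\Omega_l^2\ge\sum_j\bar R_j(\bar R_j-\bar R_{j+1})\ge\frac{1-p^2}2.\tag{S10}
$$

Now order three copies of $T_l$. Let $A$, $B$ and $C$ be the values of $\Omega_l$ on the lower, upper and outer pairs, so that $C\ge A\vee B$. Exchangeability gives
$$
3E\psi_l^2=E(AC+BC-AB).
$$
The expression inside the expectation is at least $(A\vee B)^2$, and it is also at least $BC$. Put $W_l=\int_0^1w_{l,r}\,dr$, for which $EW_l^2=E(BC)/3$. Applying (S1) at each level $r$, we obtain
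$$
E\psi_l^2\ge\int_0^1v_{l,r}\,2r\,dr,\qquad E\psi_l^2\ge EW_l^2.\tag{S11}
$$

Under (2), Lemma 1(c) gives $v_{l,r}\ge\kappa\varepsilon_{l,r}$ and $m_{l,r}\le(1+\theta)\varepsilon_{l,r}/2$. By (S9)–(S11),
$$
\mu\le\frac{(1+\theta)(1-p)}2,\qquad \sigma^2\ge\frac{\kappa(1-p^2)}2\ge\frac{\kappa(1-p^\nu)}2 .
$$
This proves the second assertion.

In general, use $v_{l,r}\ge\varepsilon_{l,r}^{3/2}/3$ in (S11). Jensen's inequality for the probability measure $2r\,dr$, the power mean inequality and (S10) give
$$
\sigma^2\ge\frac1{3\sqrt L}\Big(\frac{1-p^2}2\Big)^{3/2}\ge\frac{(1-p)^2}{9\sqrt L}.
$$
Also, $\mu\le\sum_lE(W_lU_l)$, $\sum_lEW_l=(1-p)/2$ and $\sum_lEW_l^2\le\sigma^2$. The argument of Step 1 in Section S3 therefore proves (S7) for this rule as well. Thus
$$
\sqrt{\mathcal E}\le L^{1/4}\big(\tfrac34\log L+\sqrt2\big)\le\tfrac34L^{1/4}(2+\log L).\qquad∎
$$

### S5 Derivation of formula (7)

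Rescale each endpoint to unit rate, and let $\tau=\infty$. Then $\varepsilon=s$ and $m=(1+\theta)s/2$. The two spacings of three ordered exponential times are independent, with rates 2 and 1. So $A$ and $B$ in Section S1 are independent, with means $s^2$ and $s$. This gives $v=s(1+s-s^2)/3$ and $E(wb)=s^3/6$. Hence
$$
1-Eq^2=2\varepsilon-v-4E(wb)=s(5-s-s^2)/3 .
$$
Summing the geometric series in (S6) gives (7).
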